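# Regret Minimization in Factored MDPs with Hidden Exogenous Factors: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-episodic factored MDPs in which some exogenous factors are redrawn at every step and never observed. The observed state is still Markov, but its factors no longer move independently, so the regret bounds for factored MDPs do not apply. We determine exactly which hidden structures can be learned with polynomial regret. The answer is one combinatorial parameter, the *linkage* $\kappa$: the size of the largest tree of observed factors in which every edge receives its own bit from a common hidden parent. An algorithm that knows nothing about the hidden factors except a bound on $\kappa$ has regret $\widetilde O\big(D\,N^{2^{O(\kappa)}}\sqrt{|\mathcal A|T}\big)$, where $D$ is the diameter and $N$ the size of the observed factorization. The number of hidden factors is unrestricted, and no separation or identifiability condition is needed. Conversely, on every class of structures with unbounded linkage, no algorithm has regret $\mathrm{poly}(N,D,|\mathcal A|)\,T^{1-\alpha}$ for any $\alpha>0$, even if it is told the structure. The exponent $2^{\Theta(\kappa)}$ is tight in the worst case. So is the prefactor: one hidden bit already forces regret $\Omega(D\sqrt T)$ on models of size polylogarithmic in $D$.

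## 1 Introduction

A **factored MDP** has exponentially many states, yet it can be learned with regret polynomial in the number of factors (Kearns & Koller, 1999; Osband & Van Roy, 2014; Xu & Tewari, 2020; Rosenberg & Mansour, 2021). These guarantees use two assumptions. Each factor reads few parents, and the factors move independently given the current state and action.

Exogenous inputs bear directly on the second assumption. A demand shock moves many inventories at once, and a traffic burst moves many queues. If the input is part of the state, independence is preserved and the input is cheap to learn. Anonymous (2027) show that its regret term is free of the number of actions, and that an i.i.d. input needs no optimism and drops out of the diameter. Often, however, only the effects of the input are recorded. The observed factors are then correlated in an unknown way.

Existing tools cover special cases of this problem. One can merge all factors connected through hidden parents, at a cost exponential in the number merged. Moment methods for latent mixtures have an exponent proportional to the number of *joint* hidden values (Chen & Moitra, 2019; Kwon et al., 2023). Wan et al. (2024) allow an unobserved input but assume that its effect on the state is known. None of these tells us whether a system with one hidden global shock and one hidden shock per region is learnable, or a line of machines in which neighbors share a hidden bit.

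We show that the first system is learnable and the second is not, and we classify all hidden structures. Regard a hidden factor with $k$ values as $\lfloor\log_2k\rfloor$ bits, each of which can link two of its children. The *linkage* is the largest number of observed factors that can be linked into one tree. Such a tree can hide a parity that appears only when all its factors are simultaneously at the right parent values, and this forces an exhaustive search. Our main result is that large trees are the only obstruction to polynomial regret.

**Contributions.** (1) A dichotomy: a class of hidden structures admits polynomial regret if and only if its linkage is bounded (Corollary 1). (2) An algorithm for the positive side that needs neither the hidden graph nor the hidden alphabets (Theorem 1). It rests on an inequality that bounds the distance between two laws of bounded linkage, possibly with different graphs, by the distance between their low-order marginals (Proposition 1). (3) Lower bounds showing that the exponent $2^{\Theta(\kappa)}$ and the linear dependence on the diameter are both necessary (Theorems 2 and 3). The results are statistical, and the algorithm is not computationally efficient. Appendix F credits the ideas we borrow.

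## 2 Preliminaries

**Notation.** The state space is $\mathcal S=\prod_{i\in[d]}\mathcal S_i$. For $I\subseteq[d]$, $s[I]\in\mathcal S[I]$ is the restriction of $s$ to $I$. For a signed measure $F$, $\|F\|$ is its $\ell_1$ norm, $F_I$ is its marginal on $I$, and
$$\|F\|_{(\ell)}:=\max_{|I|\le\ell}\|F_I\|,$$
where $I=\emptyset$ is allowed. A *cylinder of order $\ell$* is an event that fixes at most $\ell$ coordinates. Logarithms are natural unless a base is shown.

An MDP $M=(\mathcal S,\mathcal A,P,r)$ has an unknown kernel $P$ and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, which may read the whole state. The learner follows one trajectory $(s^t,a^t)_{t\le T}$ and knows $T$. The *diameter* $D$ is the maximum over pairs of states of the least expected travel time from one to the other. We assume $D<\infty$. Then (Puterman, 1994) there are an optimal gain $\lambda^\star$ and a bias $h$ with
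$$\lambda^\star+h(s)=\max_a\Big[r(s,a)+\sum_{s'}P(s'\mid s,a)h(s')\Big],\tag{1}$$
and no policy has long-run average reward above $\lambda^\star$. The *regret* is $\mathrm{Reg}_T:=\sum_{t\le T}(\lambda^\star-r(s^t,a^t))$.

## 3 Problem Setting

A *hidden structure* $G$ consists of a finite set $\mathcal U$ of hidden factors, a finite cardinality $k_u\ge2$ for each $u\in\mathcal U$, and a set $U_i\subseteq\mathcal U$ of hidden parents for each observed factor $i$. We identify structures that differ only by observed factors with no hidden parent.

**Definition 1 (Hidden exogenous factors).** *An MDP has hidden structure $G$ and observed scopes $Z_i\subseteq[d]$ if*
$$P(s'\mid s,a)=\mathbb E_z\prod_{i\in[d]}P_i\big(s'[i]\,\big|\,s[Z_i],\,a,\,z[U_i]\big),\tag{2}$$
*where the coordinates $z_u\in[k_u]$ are independent and their laws do not depend on $(s,a)$.*

This is the i.i.d. model of Anonymous (2027, §4.4) with the factors $z_u$ withheld from the learner. The observed factors may be endogenous or exogenous, and their scopes $Z_i$ are known. We write
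$$W:=\max_i|\mathcal S_i|\ge2,\qquad\Lambda:=\max_i|\mathcal S[Z_i]|,\qquad N:=d\,W\Lambda .$$

**Definition 2 (Linkage).** *Let $b_u:=\lfloor\log_2k_u\rfloor$. A* linked tree *is a tree whose vertices are observed factors, in which each edge $ij$ is labeled by some $u\in U_i\cap U_j$ and each $u$ labels at most $b_u$ edges. The* linkage *$\kappa(G)$ is the largest number of vertices of a linked tree.*

| Hidden structure | Linkage |
|---|---|
| No hidden factor has two children (an ordinary factored MDP) | $1$ |
| $n$ hidden bits, each a parent of every observed factor | $\le n+1$ |
| One global factor and one factor for each of any number of disjoint regions, all with $2^b$ values | $\le(b+1)^2$ |
| A chain of $n$ observed factors in which neighbors share a hidden bit | $n$ |

For the third row, deleting the global edges of a linked tree leaves at most $b+1$ pieces. Each piece lies in one region and so has at most $b+1$ vertices.

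Let $\mathcal P_\kappa$ be the set of laws on $\mathcal S$ of the form $\mathbb E_z\prod_ip_i(s[i]\mid z[U_i])$, over *all* structures with linkage at most $\kappa$. If $\kappa(G)\le\kappa$, every row of (2) lies in $\mathcal P_\kappa$.

## 4 Algorithm

### 4.1 Overview

**Marginal-UCRL** runs in episodes, as UCRL2 does (Jaksch et al., 2010). It estimates the joint transitions of small sets of factors, completes these marginals to full rows, and plans optimistically around the completed rows. It does not try to recover the hidden factors, which are in general not identifiable. Given a bound $\kappa$ on the linkage, it uses the constants
$$w:=6^\kappa,\qquad q:=2w^2,\qquad\ell:=3q\kappa,\qquad\Gamma:=(dW)^{3q^2}.\tag{3}$$

### 4.2 Estimating Marginals

Let $Z_I:=\bigcup_{i\in I}Z_i$. By (2), the marginal $P_I(\cdot\mid s,a)$ depends on $s$ only through $s[Z_I]$. A *cell* is a triple $(I,v,a)$ with $1\le|I|\le\ell$, $v\in\mathcal S[Z_I]$ and $a\in\mathcal A$. It is visited at round $t$ if $(s^t[Z_I],a^t)=(v,a)$. The number of cells is $\Sigma\le(d\Lambda)^\ell|\mathcal A|$.

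At the start of episode $e$, let $n^e_I(s,a)$ be the number of earlier visits to $(I,s[Z_I],a)$. Let $\hat P^e_I(\cdot\mid s,a)$ be the empirical law of $s'[I]$ over those visits, or the uniform law if there are none. The confidence radius is
$$\varepsilon^e_I(s,a):=\sqrt{\frac{\beta}{\max\{1,n^e_I(s,a)\}}},\qquad\beta:=2W^\ell+2\log\frac{2\Sigma T}{\delta}.\tag{4}$$

### 4.3 Completion and Planning

**Algorithm 1 (Marginal-UCRL).** In each episode $e$:

1. *Estimate.* Compute $\hat P^e_I$ and $\varepsilon^e_I$ at every cell.
2. *Complete.* For each $(s,a)$, choose any $\bar P^e(\cdot\mid s,a)\in\mathcal P_\kappa$ whose marginals satisfy $\|\bar P^e_I-\hat P^e_I\|\le\varepsilon^e_I$ at $(s,a)$ for all $1\le|I|\le\ell$. If none exists, choose any law.
3. *Plan.* Let $\rho^e(s,a):=2\Gamma\max_I\varepsilon_I^e(s,a)$. Solve (1) on the finite MDP whose actions at $s$ are the pairs $(a,p)$, with reward $r(s,a)$ and successor law $p$, where $p$ is a vertex of the polytope of laws within $\ell_1$ distance $\rho^e(s,a)$ of $\bar P^e(\cdot\mid s,a)$.
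4. *Execute.* Play the component $a$ of a maximizing pair until the visits to some cell within the episode reach $\max\{1,n^e_I\}$.

The planning MDP is communicating because $\rho^e>0$, so step 3 is well defined.

## 5 Regret Analysis

The completed row may come from a hidden graph unrelated to the true one. The following inequality shows that it is nevertheless accurate.

**Proposition 1 (Low-order marginals control the law).** *For all $P,P'\in\mathcal P_\kappa$, with $\ell$ and $\Gamma$ as in (3),*
$$\|P-P'\|\le\Gamma\,\|P-P'\|_{(\ell)}.$$

The proof has three steps (Appendices A and B). First, a search that grows a linked tree writes every law in $\mathcal P_\kappa$ as a shallow hierarchy of mixtures and products. Second, any few laws with the same hierarchy are annihilated by one product of resampling operators. This lets us discard a fixed fraction of the coordinates at a constant cost, and repeat. Third, two different hierarchies are compared by sweeping through the leaves of one of them, across cuts of bounded rank.

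**Theorem 1 (Regret upper bound).** *On every communicating MDP of the form (2) with $\kappa(G)\le\kappa$, with probability at least $1-\delta$, Marginal-UCRL satisfies*
$$\mathrm{Reg}_T\le D\,N^{16\cdot6^{4\kappa}}\sqrt{|\mathcal A|\,T\log(2|\mathcal A|T/\delta)} .$$

The hidden factors enter this bound only through $\kappa$. There may be any number of them, and they may connect all observed factors into one component. The proof is in Appendix C.

## 6 Lower Bound

Throughout this section the learner may know the hidden structure and the laws of the hidden factors.

**Theorem 2 (Lower bound for every structure).** *Let $G$ be any hidden structure on $n$ observed factors, and let $m\ge1$.*

*(a) Put $L:=m\,\kappa(G)$. For every algorithm and every $T$ there is an MDP with hidden structure $G$, with $d=n+L+1$ binary factors, $|\mathcal A|=4$, $\Lambda\le2^{m+1}$ and $D\le d$, on which*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{\min\{T,\sqrt{2^LT}\}}{32L^2}.\tag{5}$$

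*(b) For every $\kappa\ge3$ there are a structure with one hidden factor and linkage at most $\kappa$, and a constant $C_\kappa$, for which the same statement holds with $L:=m\lfloor2^{(\kappa-1)/2}\rfloor$ whenever $T\ge C_\kappa2^L$.*

**Corollary 1 (Dichotomy).** *Let $\mathcal G$ be any class of hidden structures.*

*(i) If the linkage is bounded on $\mathcal G$, one algorithm has expected regret $\mathrm{poly}(N)\,D\sqrt{|\mathcal A|T\log(2|\mathcal A|T)}$ on all communicating MDPs with structure in $\mathcal G$, without knowing the structure.*

*(ii) Otherwise, there are no $c,\alpha>0$ for which some algorithm has expected regret at most $(ND|\mathcal A|)^c\,T^{1-\alpha}$ on all these MDPs and all $T$, even when it knows the structure.*

The chain of §3 shows how much observing an exogenous factor can be worth. At $m=1$, (5) gives regret at least $T/(32n^2)$ up to $T=2^n$. If the hidden bits are added to the state, the same instances have $\Lambda\le16$ and endogenous diameter at most $d$, and Anonymous (2027, Theorem 1) gives regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$.

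**Remark 1 (The exponent).** For a fixed structure, the instances of Theorem 2 have $N=O(m2^m)$ and $D=O(m)$. Hence the best exponent of $N$ in a bound proportional to $D\sqrt{|\mathcal A|T}$, up to logarithms, lies between $\kappa/2$ and $2^{O(\kappa)}$ for every structure of linkage $\kappa$. Both ends occur.

- Part (b) gives structures with exponent $2^{\Omega(\kappa)}$.
- Suppose every $u$ has at most $b_u+1$ children. Then $\kappa(G)$ is the size of the largest group of factors connected through hidden parents. If $G$ is known, merging each group gives an ordinary factored MDP, whose regret is $\widetilde O(Dd\sqrt{(W\Lambda)^\kappa|\mathcal A|T})$ (Rosenberg & Mansour, 2021). The exponent $\kappa/2$ of $\Lambda$ is then exact.

Tabular minimax regret grows as $\sqrt D$ (Zhang & Ji, 2019), so one might hope to improve the prefactor of Theorem 1. This is impossible already at $\kappa=2$.

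**Theorem 3 (The prefactor is linear in the diameter).** *For every $n\ge3$, every $T\ge4^n$ and every algorithm there is an MDP with a single hidden bit, $N=2n^4$, $|\mathcal A|=n+2$ and $D\le3\cdot2^n$, on which*
$$\mathbb E[\mathrm{Reg}_T]\ge2^n\sqrt T/432 .$$
*In particular, no bound $\widetilde O\big(\mathrm{poly}(N,|\mathcal A|)\,D^{1-\alpha}\sqrt T\big)$ with $\alpha>0$ holds at linkage $2$.*

The proofs are in Appendices D and E.

## 7 Conclusion

Polynomial regret in factored MDPs survives hidden i.i.d. exogenous factors exactly when their linkage is bounded. The number of hidden factors and the number of factors they affect do not decide the question: a global shock is tractable, while a chain of pairwise shocks is not. On the tractable side the structure need not be known, and the dependence on $D$ and $T$ in Theorem 1 is optimal up to logarithms among bounds polynomial in $N$.

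Three questions remain. We determine the worst-case exponent only up to the base of $2^{\Theta(\kappa)}$, and our base is far too large for practice. We give no efficient implementation of the completion step. Finally, hidden factors with memory are outside our model, because they make the observed process non-Markov.

## A Auxiliary Lemmas

### A.1 Schemes

A *scheme* on $V\subseteq[d]$ is a finite rooted tree whose nodes carry subsets of $V$, possibly empty. The root carries $V$. Each internal node has an integer *weight* $k\ge1$, and the sets of its children partition its own set. The *laws* and the *cost* of a node are defined recursively.

- A leaf with set $C$ has all laws on $\mathcal S[C]$. Its cost is $2$.
- An internal node of weight $k$ has all mixtures of at most $k$ products, each product taking one law from every child. Its cost is $2k$ times the largest cost of a child.

The laws and the cost of a scheme are those of its root. A *$\kappa$-scheme* has leaves of size at most $\kappa$ and cost at most $w=6^\kappa$. Its *restriction* to $I\subseteq V$ intersects every set with $I$, and is again a $\kappa$-scheme.

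**Lemma 1 (Closure and rank).** *Let $\mu$ be a law of a $\kappa$-scheme on $V$.*

*(a) $\mu_I$ is a law of the restriction to $I$.*

*(b) Conditioning $\mu$ on a cylinder of positive probability gives a law of the same scheme.*

*(c) List the leaves in depth-first order, and let $A$ be the union of an initial segment. As a matrix indexed by $\mathcal S[A]\times\mathcal S[V\setminus A]$, $\mu$ has rank at most $w$.*

*Proof.* Use induction from the leaves. Marginalizing a product, or conditioning it on a cylinder, acts on each factor separately. In a mixture these operations can also change the mixing weights, but they add no components. This gives (a) and (b).

For (c), a node not split by $A$ has only laws of rank one, and no leaf is split. A split node has at most one split child, so the rank of each of its products is at most that of the child's law, or one. Mixing multiplies the rank by at most the weight. The rank of $\mu$ is thus at most the product of the weights along one path, which is at most the cost. □

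### A.2 Bounded linkage gives a scheme

**Lemma 2 (Decomposition).** *Every law in $\mathcal P_\kappa$ is a law of some $\kappa$-scheme on $[d]$ with nonempty leaves.*

*Proof.* Fix a structure of linkage at most $\kappa$ that generates the law. For $Y\subseteq\mathcal U$, join two observed factors if they have a common hidden parent outside $Y$, and call the connected components *$Y$-components*. Given $z[Y]$, distinct $Y$-components are independent, because they read disjoint sets of the remaining hidden factors.

For a linked tree $R$, let $Y(R)$ be the set of $u$ that label exactly $b_u$ of its edges. We also write $R$ for its vertex set.

Give the root weight $1$, and let its children be the $\emptyset$-components. Every node below the root is built from a pair $(C,R)$ with the invariant
$$R\text{ is a linked tree},\qquad C\text{ is a }Y(R)\text{-component},\qquad C\cap R\ne\emptyset .$$
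For a child $C$ of the root, take $R$ to be one vertex of $C$.

If $C\subseteq R$, make $C$ a leaf. It has at most $\kappa$ elements. Otherwise, since $C$ is connected and meets $R$, some $u\notin Y(R)$ has children $i\in C\cap R$ and $j\in C\setminus R$. There are two cases.

1. *$u$ labels fewer than $b_u-1$ edges of $R$.* Add the edge $ij$ with label $u$. The set $Y(R)$ is unchanged, and we repeat the step with the same $C$.
2. *$u$ labels exactly $b_u-1$ edges of $R$.* Make $C$ an internal node of weight $k_u$. Its children are the $(Y(R)\cup\{u\})$-components $C'\subseteq C$. Each contains a child of $u$, because $C$ was connected before $u$ was removed. If $C'$ meets $R$, continue with $(C',R+ij)$. Otherwise choose a child $j'\in C'$ of $u$ and continue with $(C',R+ij')$. In both situations the new edge has label $u$.

The invariant is preserved. The tree $R$ grows at every step, so the construction ends.

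By induction from the leaves, the law of $s[C]$ given any value of $z[Y(R)]$ is a law of the node built from $(C,R)$. Indeed, in case 2 it is a mixture over the $k_u$ values of $z_u$ of products of the corresponding laws of the children. Hence the given law is a law of the root.

Consider a path that ends at a leaf with final tree $R$. Its weights below the root are the numbers $k_u$ for $u\in Y(R)$, and $\sum_{u\in Y(R)}b_u\le|R|-1\le\kappa-1$. Also $2k_u\le2(2^{b_u+1}-1)\le6^{b_u}$. The leaf and the root each contribute a factor $2$, so the cost is at most $4\cdot6^{\kappa-1}\le w$. □

### A.3 Laws of one scheme

**Lemma 3 (One scheme).** *Let $F$ be a linear combination of at most $2w$ laws of one $\kappa$-scheme on $V$. Then*
$$\|F\|\le\max\{1,|V|\}^{q^2}\,\|F\|_{(q\kappa)} .$$

*Proof.* For a block $B\subseteq V$ and a law $\nu$ on $\mathcal S[B]$, define the resampling operator
$$Q_{B,\nu}F:=F_{V\setminus B}\otimes\nu .$$
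It acts only on the coordinates in $B$ and does not increase $\|\cdot\|$. Operators with disjoint blocks commute.

Fix a real $\tau\ge\kappa$. An *annihilator* is a product $\prod_j(\mathrm{Id}-Q_{B_j,\nu_j})$ over disjoint blocks, each of size at least $\tau$. It *kills* $\mu$ if it maps $\mu$ to zero. If it kills $\mu$, it also kills $\mu\otimes\mu'$ for any $\mu'$ on other coordinates. A product of annihilators on disjoint sets kills everything that one of them kills.

**Claim.** *Suppose a node has set $C$ with $|C|\ge\tau$, and cost $c$. There is an integer $f\ge|C|/(c\tau)$ such that any $f$ or fewer laws of the node are killed by a common annihilator with blocks in $C$.*

A single law $\mu$ is always killed by $\mathrm{Id}-Q_{C,\mu}$. This settles a leaf, where $|C|\le\kappa\le\tau$.

Take an internal node of weight $k$, and let $c'\ge2$ be the largest cost of a child. Call a child *large* if its set has size at least $\tau$. By induction, a large child $C'$ has a number $f(C')\ge|C'|/(c'\tau)$. Merge the other children greedily into groups whose sizes lie in $[\tau,2\tau)$, leaving fewer than $\tau$ coordinates unused. Let $g$ be the number of groups plus the sum of $f(C')$ over the large children. Then
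$$|C|\le c'\tau(g+1).\tag{6}$$

Any $g$ products of laws of the children can be killed together. Assign one product to each group and $f(C')$ products to each large child $C'$. On a group $B$, use $\mathrm{Id}-Q_{B,\nu}$, where $\nu$ is the marginal on $B$ of the assigned product. On a large child, use a common annihilator of the $C'$-factors of its assigned products. These annihilators act on disjoint sets, so their product kills all $g$ products.

Each law of the node is a mixture of at most $k$ products, so we may take $f:=\max\{1,\lfloor g/k\rfloor\}$. Then $g+1\le k(\lfloor g/k\rfloor+1)\le2kf$. By (6), $|C|\le2kc'\tau f=c\tau f$, which proves the claim.

We now prove the lemma by induction on $n:=|V|$. It is trivial if $n\le q\kappa$. Otherwise take $\tau:=n/q\ge\kappa$. At the root, the claim gives $f\ge n/(w\tau)=2w$. Hence
$$\prod_{j=1}^{J}(\mathrm{Id}-Q_{B_j,\nu_j})\,F=0$$
for some disjoint blocks of size at least $n/q$, and necessarily $J\le q$. Expanding the product writes $F$ as a signed sum of $2^J-1$ terms. Each term applies at least one $Q_{B_j,\nu_j}$ to $F$, and so has norm at most $\|F_{V\setminus B_j}\|$. Therefore
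$$\|F\|\le2^q\max_j\|F_{V\setminus B_j}\| .$$
By Lemma 1(a), the induction hypothesis applies to each $F_{V\setminus B_j}$. This measure has at most $n(1-1/q)$ coordinates, and $n(1-1/q)\ge1$. Thus
$$\|F\|\le2^q(1-1/q)^{q^2}n^{q^2}\|F\|_{(q\kappa)}\le(2/e)^q\,n^{q^2}\|F\|_{(q\kappa)}.\qquad\square$$

## B Proof of Proposition 1

By Lemma 2, $P$ and $P'$ are laws of two $\kappa$-schemes, which may differ. Let $B_1,\dots,B_n$ be the leaves of the scheme of $P$ in depth-first order, so $n\le d$. Put
$$A_j:=B_1\cup\dots\cup B_j,\qquad\ell_0:=q\kappa,\qquad\Gamma_0:=d^{q^2}W^{\ell_0},\qquad F:=P'-P .$$
For a measure $H$ on $\mathcal S$ and an event $E\subseteq\mathcal S[A_j]$, let $H(E,\cdot)$ be the induced measure on $\mathcal S[A_j^c]$.

**Step 1: operators that fix $P$.** Let $\mathcal L_j$ be the span of the measures $P(\cdot,\sigma)$ on $\mathcal S[A_j]$, over $\sigma\in\mathcal S[A_j^c]$. By Lemma 1(c), $r_j:=\dim\mathcal L_j\le w$. By Lemma 1(a,b), $\mathcal L_j$ has a basis of laws of the scheme of $P$ restricted to $A_j$. Lemma 3 therefore gives
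$$\|\phi\|\le\Gamma_0\max_E|\phi(E)|\qquad\text{for all }\phi\in\mathcal L_j,\tag{7}$$
where $E$ ranges over the cylinders of order $\ell_0$ in $\mathcal S[A_j]$.

In particular, the functionals $\phi\mapsto\phi(E)$ span the dual of $\mathcal L_j$. Choose $r_j$ of them, $E_{j,1},\dots,E_{j,r_j}$, whose determinant in a fixed basis has the largest absolute value. Let $\phi_{j,1},\dots,\phi_{j,r_j}\in\mathcal L_j$ be the dual basis. By Cramer's rule, every cylinder functional in (7) is a combination of the chosen ones with coefficients in $[-1,1]$. These coefficients are the numbers $\phi_{j,h}(E)$, so (7) gives $\|\phi_{j,h}\|\le\Gamma_0$. Define
$$\Pi_jH:=\sum_{h\le r_j}\phi_{j,h}\otimes H(E_{j,h},\cdot).$$
Every $P(\cdot,\sigma)$ lies in $\mathcal L_j$, so $\Pi_jP=P$. Let $\Pi_0:=\mathrm{Id}$, which has the same form with $A_0=\emptyset$, $r_0=1$ and $\phi_{0,1}=1$.

**Step 2: telescoping.** We have
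$$F=\Pi_nF+\sum_{j=1}^n\Delta_j,\qquad\Delta_j:=(\Pi_{j-1}-\Pi_j)F=(\Pi_{j-1}-\Pi_j)P'.\tag{8}$$
The first term satisfies $\|\Pi_nF\|\le w\Gamma_0\|F\|_{(\ell)}$. We bound $\Delta_j$ by using its two expressions in turn.

**Step 3: the expression through $P'$.** Fix $y\in\mathcal S[A_j]$. Then
$$\Delta_j(y,\cdot)=\sum_h\phi_{j-1,h}(y[A_{j-1}])\,P'\big(E_{j-1,h}\times\{y[B_j]\},\cdot\big)-\sum_h\phi_{j,h}(y)\,P'(E_{j,h},\cdot).$$
This is a combination of at most $2w$ measures. Each is zero or a multiple of the marginal on $A_j^c$ of $P'$ conditioned on a cylinder. By Lemma 1(a,b), these marginals are all laws of the scheme of $P'$ restricted to $A_j^c$. Apply Lemma 3, bound the maximum over sets by their sum, and sum over $y$:
$$\|\Delta_j\|\le d^{q^2}\sum_{I\subseteq A_j^c,\ |I|\le\ell_0}\big\|(\Delta_j)_{A_j\cup I}\big\|.\tag{9}$$

**Step 4: the expression through $F$.** For each $I$ in (9),
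$$\big\|(\Delta_j)_{A_j\cup I}\big\|\le\Gamma_0\sum_h\big\|F(E_{j-1,h},\cdot)_{B_j\cup I}\big\|+\Gamma_0\sum_h\big\|F(E_{j,h},\cdot)_I\big\|\le2w\Gamma_0\|F\|_{(\ell)}.$$
The last step holds because each norm in the middle involves at most $2\ell_0+\kappa\le\ell$ coordinates of $F$.

There are at most $(d+1)^{\ell_0}$ sets in (9). Substituting in (8),
$$\|F\|\le(2d+1)\,w\,d^{2q^2}\big(W(d+1)\big)^{\ell_0}\|F\|_{(\ell)} .$$
With $X:=dW\ge2$ we have $2d+1\le X^2$, $w\le X^{3\kappa}$ and $W(d+1)\le X^2$. Since $q\ge72\kappa$, the coefficient is at most $X^{2+3\kappa+2q^2+2q\kappa}\le X^{3q^2}=\Gamma$. □

## C Proof of Theorem 1

Given Proposition 1, the argument follows the analysis of UCRL2.

**The good event.** The values of $s'[I]$ at successive visits to a cell are independent draws from that cell's marginal. Apply Hoeffding's inequality to each of the at most $2^{W^\ell}$ subsets of $\mathcal S[I]$. After $n$ visits, the $\ell_1$ error exceeds $\sqrt{\beta/n}$ with probability at most $2^{W^\ell}e^{-\beta/2}\le\delta/(2\Sigma T)$. An unvisited cell has radius $\sqrt\beta\ge2$.

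Let $\mathcal E^e$ be the event that all true marginals lie within their radii at the start of episode $e$. By a union bound over cells and $n\le T$, all the $\mathcal E^e$ hold with probability at least $1-\delta/2$.

On $\mathcal E^e$ the true row is feasible in step 2 of Algorithm 1. So $\bar P^e(\cdot\mid s,a)\in\mathcal P_\kappa$, and its marginals are within $2\varepsilon_I^e$ of the true ones. Proposition 1 gives
$$\|\bar P^e(\cdot\mid s,a)-P(\cdot\mid s,a)\|\le\rho^e(s,a).\tag{10}$$

**Optimism and span.** Let $(\lambda^e,h^e)$ be the solution found in step 3. By (10), each true row is a convex combination of the vertices offered to the planner. Hence, for all $(s,a)$,
$$\lambda^e+h^e(s)\ge r(s,a)+\langle P(\cdot\mid s,a),h^e\rangle .\tag{11}$$
Averaging (11) along an optimal policy gives $\lambda^e\ge\lambda^\star$. Since $\lambda^e\le1$ and $r\ge0$, iterating (11) along a fastest policy from $s$ to $s'$ gives $h^e(s)\ge h^e(s')-D$. So $\max h^e-\min h^e\le D$.

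**Decomposition.** Let round $t$ lie in episode $e$. Let $p^t$ be the vertex chosen by the planner and $P^t:=P(\cdot\mid s^t,a^t)$. The planner's optimality equation gives
$$\lambda^\star-r(s^t,a^t)\le\langle p^t-P^t,h^e\rangle+\big[\langle P^t,h^e\rangle-h^e(s^{t+1})\big]+\big[h^e(s^{t+1})-h^e(s^t)\big].$$

The first term is at most $D\rho^e(s^t,a^t)$, because $\|p^t-P^t\|\le2\rho^e(s^t,a^t)$. To sum it we use Jaksch et al. (2010, Lemma 19): if $0\le x_e\le X_{e-1}:=\max\{1,\sum_{e'<e}x_{e'}\}$ for all $e\le K$, then $\sum_{e\le K}x_e/\sqrt{X_{e-1}}\le(\sqrt2+1)\sqrt{X_K}$. Bound the maximum in $\rho^e$ by a sum and apply this lemma to each visited cell. Each round visits at most $d^\ell$ cells, so Cauchy–Schwarz gives
$$\sum_t\rho^e(s^t,a^t)\le5\Gamma\sqrt{\beta\,\Sigma\,d^\ell\,T}.$$

The second term, multiplied by the indicator of $\mathcal E^e$, is a martingale difference bounded by $D$. By Azuma's inequality, its sum is at most $D\sqrt{2T\log(2/\delta)}\le D\sqrt{\beta T}$ with probability at least $1-\delta/2$.

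The third term telescopes to at most $D$ per episode. Each cell ends at most $1+\log_2T$ episodes, so the number $K$ of episodes satisfies $K\le\Sigma(2+\log_2T)\le\beta\Sigma$. Also $K\le T$, so $K\le\sqrt{\beta\Sigma T}$.

**Assembly.** With probability at least $1-\delta$,
$$\mathrm{Reg}_T\le7D\,\Gamma\sqrt{\beta\,\Sigma\,d^\ell\,T}.$$
Now $\Gamma\le N^{3q^2}$, $\Sigma d^\ell\le N^{2\ell}|\mathcal A|$ and $\beta\le8N^\ell\log(2|\mathcal A|T/\delta)$. The coefficient of $D\sqrt{|\mathcal A|T\log(2|\mathcal A|T/\delta)}$ is therefore at most $20N^{3q^2+3\ell/2}\le N^{4q^2}$, and $4q^2=16\cdot6^{4\kappa}$. □

## D Proof of Theorem 2 and Corollary 1

### D.1 A testing inequality

Both lower bounds hide a key $\theta\in\Theta$ and give the learner a register $v^t\in\Theta$ in which to guess it. Let $\mathbb P_\theta$ be the law of the interaction under key $\theta$, and $\mathbb P_0$ its law under a reference model that does not depend on the key. Let $V_\theta:=\#\{t\le T:v^t=\theta\}$, and write $\operatorname{avg}$ for the uniform average over $\theta$. Since $0\le V_\theta\le T$ and $\sum_\theta V_\theta=T$, Pinsker's and Jensen's inequalities give
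$$\operatorname{avg}\mathbb E_\theta V_\theta\le\frac T{|\Theta|}+T\sqrt{\tfrac12\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)} .\tag{12}$$

### D.2 Hidden parities

A *hidden parity* of strength $\gamma\in(0,1]$ on a set $R$ of observed factors is a choice of laws for the hidden factors, and of functions $g_i(z[U_i])\in[-1,1]$ for $i\in R$, such that
$$\mathbb E\prod_{i\in J}g_i=0\quad(\emptyset\ne J\subsetneq R),\qquad\mathbb E\prod_{i\in R}g_i=\gamma .\tag{13}$$
Scaling one $g_i$ gives any smaller strength.

**Lemma 4.** *(a) The vertices of any linked tree carry a hidden parity of strength $1$.*

*(b) For $p\ge2$, the $p$ children of a hidden factor with $p^2$ values carry a hidden parity of some strength $\gamma_p>0$.*

Part (b) is due, up to constants, to Chen & Moitra (2019). We include a short proof.

*Proof.* (a) Give each edge an independent uniform sign, stored in the hidden factor that labels it. This is possible because $u$ labels at most $b_u$ edges and $2^{b_u}\le k_u$. Let $g_i$ be the product of the signs of the edges at $i$. Then $\prod_{i\in J}g_i$ is the product of the signs of the edges leaving $J$. In a tree, this edge set is empty only for $J=\emptyset$ and $J=R$.

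(b) For $j=1,\dots,p$, put weight $(-1)^{p-j}\binom pj$ on the point $(j/p,\dots,j/p)\in[-1,1]^p$. By the finite-difference formula, this signed measure integrates $\prod_{i\in J}g_i$ to $0$ for $0<|J|<p$, and to $p!/p^p$ for $|J|=p$.

It remains to remove the negative weights. For a point $g$, let $g^{(i)}:=(g_1,\dots,g_{i-1},-g_i,0,\dots,0)$. If $J\ne\emptyset$ has largest element $i_0$, then
$$\sum_{i=1}^p2^{p-i}\prod_{j\in J}g^{(i)}_j=\Big(-2^{p-i_0}+\sum_{i>i_0}2^{p-i}\Big)\prod_{j\in J}g_j=-\prod_{j\in J}g_j .$$
So each point of negative weight can be replaced by $p$ points of positive weight without changing these integrals. At most $p^2$ points result. Normalize their weights and let the hidden factor select one point. □

### D.3 The instance

Suppose $G$ has a hidden parity of strength $\gamma$ on $R$, and put $L:=m|R|$. Scale the strength down to
$$\epsilon:=\min\Big\{\frac\gamma2,\ \frac1{4L}\sqrt{\frac{2^L}T}\Big\}.$$

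The state is $(v,x,y)$. The coordinates of $x\in\{\pm1\}^n$ are the observed factors of $G$. The register $v\in\{\pm1\}^L$ is split into windows $v^{(i)}$ of $m$ bits, one for each $i\in R$. The flag is $y\in\{0,1\}$. The key $\theta\in\{\pm1\}^L$ is split in the same way as $v$.

An action is a sign $b$ together with one of two modes. In both modes $v'=(b,v_1,\dots,v_{L-1})$.

- *Write.* Set $x'=(v_L,x_1,\dots,x_{n-1})$ and $y'=1-y$.
- *Play.* Set $y'=1$. Given $z$, the $x'_i$ are independent signs. For $i\in R$ the mean of $x_i'$ is $g_i(z[U_i])\,\mathbb 1\{v^{(i)}=\theta^{(i)}\}$. For $i\notin R$ it is $0$.

The reward is $y\cdot\mathbb 1\{\prod_{i\in R}x_i=1\}$. The start state has $y=1$ and reward $0$.

This MDP has the form (2), and every observed scope has at most $m+1$ bits. With $L+n$ or $L+n+1$ writes one can set $(v,x)$ to any value and choose $y$, so $D\le d$.

### D.4 The regret

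Expand the conditional density of $x'$ as a product and average over $z$. By (13), after a play $x'$ has density
$$1+\epsilon\,\mathbb 1\{v=\theta\}\prod_{i\in R}x'_i\tag{14}$$
with respect to the uniform law. A partly correct guess therefore reveals nothing.

Feeding the bits of $\theta$ cyclically in play mode makes $v=\theta$ at least once every $L$ rounds. Hence $\lambda^\star\ge\frac12+\frac\epsilon{2L}$.

Credit the reward of $s^{t+1}$ to the action $a^t$. A play earns $\frac12+\frac\epsilon2\mathbb 1\{v^t=\theta\}$ in expectation. A write from $y=1$ earns $0$. A write from $y=0$ earns at most $1$, and it immediately follows a write from $y=1$. So writes earn at most $\frac12$ on average, and
$$\mathbb E_\theta[\mathrm{Reg}_T]\ge\frac\epsilon2\Big(\frac TL-\mathbb E_\theta V_\theta\Big).\tag{15}$$

Let $\mathbb P_0$ correspond to $\epsilon=0$. By (14), the two kernels differ only at a play with $v=\theta$, where their divergence is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\epsilon^2\,\mathbb E_0V_\theta$, whose average is $\epsilon^2T/2^L$. By (12) and $2^L\ge2L$,
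$$\operatorname{avg}\mathbb E_\theta V_\theta\le\frac T{2L}+\frac T{4L}.$$
By (15), some key has expected regret at least
$$\frac{\epsilon T}{8L}\ge\frac{\min\{\gamma T,\sqrt{2^LT}\}}{32L^2}.$$

Theorem 2(a) follows from Lemma 4(a) applied to a largest linked tree. For Theorem 2(b), use Lemma 4(b) with $p=\lfloor2^{(\kappa-1)/2}\rfloor$ and $C_\kappa=\gamma_p^{-2}$. The hidden factor has at most $2^{\kappa-1}$ values, so the linkage is at most $\kappa$. □

### D.5 Proof of Corollary 1

Part (i) is Theorem 1 with $\delta=1/(2T)$.

For (ii), suppose such $c$ and $\alpha$ exist. Fix $G\in\mathcal G$ with $\kappa:=\kappa(G)>c/\alpha$, and apply Theorem 2(a) at $T=2^{m\kappa}$. These instances have $ND|\mathcal A|\le16d^22^m$, so
$$\frac1{32m^2\kappa^2}\le(16d^2)^c\,2^{-m(\alpha\kappa-c)} .$$
Since $d=n+m\kappa+1$, this fails for large $m$. □

## E Proof of Theorem 3

**The instance.** Put $p:=2^{-n}$ and $\eta:=1/(12\sqrt T)\le p$. The hidden bit $z$ equals $1$ with probability $\eta$. The state is $(v,x)\in[n]^n\times\{0,1\}^n$, and the key is $\theta\in[n]^n$. The reward is $\mathbb 1\{x=\mathbf 1\}$, and the start state has $x=\mathbf 0$. There are three kinds of action.

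- *Push $b$*, for $b\in[n]$. Set $v'=(b,v_1,\dots,v_{n-1})$ and $x'=\mathbf 0$.
- *Draw.* Keep $v$. Set $x'_i=1$ if $z=1$ and $v_i=\theta_i$. Every other $x'_i$ is an independent fair bit.
- *Stay.* Keep $v$ and $x$, except that $x_1$ is set to $0$ with probability $p$.

Here $d=2n$, $W=n$ and $\Lambda=n^2$. Any $v$ is reached by $n$ pushes. After that, each draw produces any given $x$ with probability at least $p/2$. So $D\le n+2^{n+1}\le3\cdot2^n$.

**Regret in terms of wrong guesses.** If $v$ agrees with $\theta$ in $j$ places, a draw gives $x'=\mathbf 1$ with probability $\pi_j:=(1-\eta)p+\eta2^{j-n}$. Put $\pi:=\pi_n$. Then $p\le\pi\le2p$, and $\pi-\pi_j\ge\eta/2$ for $j<n$.

Consider the policy that enters the key, draws when $x\ne\mathbf 1$, and stays when $x=\mathbf 1$. Its gain is $\lambda:=\pi/(\pi+p)\le\frac23$, and $\lambda^\star\ge\lambda$. Define $h(s):=\mathbb 1\{x=\mathbf 1\}/(\pi+p)$ and
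$$\mathrm{gap}(s,a):=\lambda+h(s)-r(s)-\mathbb E[h(s')\mid s,a].$$
Writing $\xi:=\Pr(x'=\mathbf 1\mid s,a)$, direct substitution gives
$$\mathrm{gap}(s,a)=\frac{\pi-\xi}{\pi+p}\quad\text{if }x\ne\mathbf 1,\qquad\mathrm{gap}(s,a)=\frac{1-p-\xi}{\pi+p}\quad\text{if }x=\mathbf 1.$$
Both expressions are nonnegative, since $2p\le1-p$. If $x\ne\mathbf 1$ and $v\ne\theta$, the gap is at least $\eta/(6p)$ for every action.

Since $h(s^1)=0$ and $h\ge0$, telescoping gives
$$\mathbb E_\theta\sum_{t\le T}\big(\lambda-r(s^t)\big)\ge\mathbb E_\theta\sum_{t\le T}\mathrm{gap}(s^t,a^t)\ge0 .$$
In particular, the expected number of rounds with $x\ne\mathbf 1$ is at least $(1-\lambda)T\ge T/3$. At most $V_\theta$ of these rounds have $v=\theta$. Hence
$$\mathbb E_\theta[\mathrm{Reg}_T]\ge\frac\eta{6p}\Big(\frac T3-\mathbb E_\theta V_\theta\Big).\tag{16}$$

**Information.** Let $\mathbb P_0$ correspond to $\eta=0$. The kernels differ only at a draw. With $j$ agreements, $x'$ has density
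$$\psi=1-\eta+\eta2^j\,\mathbb 1\{x'_i=1\text{ at all }j\text{ agreeing places}\}\ \ge\ \tfrac12$$
with respect to the uniform law. Bounding the KL divergence by the $\chi^2$ divergence, this draw contributes at most
$$\mathbb E_{\mathrm{Unif}}\frac{(\psi-1)^2}\psi\le2\eta^2(2^j-1).$$
For every fixed $v$, $\operatorname{avg}2^j=(1+1/n)^n\le e$. The law of $v^t$ under $\mathbb P_0$ does not depend on $\theta$, so the chain rule gives $\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\eta^2T=1/36$. By (12),
$$\operatorname{avg}\mathbb E_\theta V_\theta\le\frac T{27}+\frac T{\sqrt{72}}\le\frac T6 .$$
By (16), some key has expected regret at least $\eta T/(36p)=2^n\sqrt T/432$. The last sentence of the theorem follows by taking $T=4^n$ and letting $n$ grow. □

## F Related Work in Detail

**Factored and exogenous MDPs.** The bounds of Osband & Van Roy (2014), Xu & Tewari (2020) and Rosenberg & Mansour (2021) assume product kernels, which is the case $\kappa=1$. They are much sharper than Theorem 1 in that case. Efroni et al. (2022), Maran et al. (2026) and Anonymous (2027) include the exogenous variables in the observed state. Wan et al. (2024) compare observed and unobserved i.i.d. inputs in the episodic setting, and find a gap equal to the square root of an effective dimension. Their next state is a known function of the input. Theorem 2 shows that the gap can be exponential in the number of factors when the response is unknown. Merging the factors connected through hidden parents corresponds to the c-component factorization of Tian & Pearl (2002).

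**Latent mixtures.** The closest technical predecessors concern one latent variable with $k$ values. Chen & Moitra (2019) show that $O(k)$-order moments control the distance between two mixtures of $k$ product distributions. They also construct mixtures that match the uniform law up to order $\Omega(\sqrt k)$. Kwon et al. (2023) bring both results to episodic reward-mixing MDPs. We take from them the plan of fitting any model that matches the uncertain moments. Applying these results to (2) would require $k=\prod_uk_u$. Proposition 1 replaces that product by a function of the linkage and allows the two laws to have different graphs.

**Borrowed techniques.** Schemes are tree-shaped sum-product networks (Poon & Domingos, 2011). Lemma 2 adapts the depth-first argument that graphs without long paths have bounded treedepth (Nešetřil & Ossona de Mendez, 2012), adding the capacities $b_u$. Exact statements in the spirit of Lemma 3, that a nonzero sum of structured polynomials has a monomial of small support, are used in polynomial identity testing (Shpilka & Volkovich, 2015; Agrawal et al., 2013). Appendix B eliminates one law through the linear dependencies among its slices, an idea from Gurjar et al. (2015), and makes the elimination stable with barycentric spanners (Awerbuch & Kleinberg, 2004). Parities hidden in latent models (Mossel & Roch, 2005) and combination locks (Krishnamurthy et al., 2016) are familiar sources of hardness. Theorem 2 embeds them in an arbitrary hidden structure while keeping the diameter at most the number of factors.
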